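# Entropic GANs Approximate Maximum Likelihood: Sharp Two-Sided Variational Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN trained with entropy-regularized optimal transport maximizes a lower bound on the average log-likelihood of an explicit model (Balaji et al., 2019). A lower bound alone does not say how much likelihood this training loses. We prove a matching upper bound. For the quadratic loss with regularization $\lambda$, every $L$-Lipschitz generator and every data set, the variational gap is at most $L^2/\lambda$ times the excess negative log-likelihood. The entropic GAN therefore solves the maximum-likelihood problem up to the factor $1+L^2/\lambda$, and this factor is optimal. A dimension-free bound of the same form holds for the losses $\|\cdot\|^p$ with $1\le p\le2$, including the Wasserstein GAN, and no such bound holds for $p>2$. We also improve the lower bound itself. Coupling each observation with $n$ generated samples gives a monotone sequence of entropic GAN bounds that converges to the log-likelihood at the exact rate $1/n$.

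## 1. Introduction

Variational autoencoders (VAEs) fit a generative model through a lower bound on its likelihood. Generative adversarial networks (GANs) fit one through a distance between distributions. Balaji et al. (2019) linked the two. Let $X$ be a Gaussian latent variable, $G$ a generator and $\ell$ a shift-invariant loss, and give the observation $Y$ the conditional density

$$f_{Y|X=x}(y)=C\exp\big(-\ell(y,G(x))/\lambda\big).$$

Their main theorem states that the average log-likelihood $\mathcal L(G)$ of this model is at least

$$\mathcal B_1(G)=\log C-\tfrac1\lambda\,\{\text{entropic GAN objective}\}.$$

They examined the gap numerically. Without a bound on the gap, the generator that maximizes $\mathcal B_1$ could have a far smaller likelihood than other generators in its class.

We begin with an informal account of our results, which Section 2 makes precise. Let $f_G$ be the marginal density of the model. Let $f^*$ be the maximum-likelihood density when the generator is unrestricted, and let $\mathcal L^*$ be its average log-likelihood. For the loss $\|y-\hat y\|^2/2$ and any $L$-Lipschitz generator, we show that

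$$0\le\underbrace{\mathcal L(G)-\mathcal B_1(G)}_{\text{variational gap}}\le\frac{L^2}{\lambda}\underbrace{\big(\mathcal L^*-\mathcal L(G)\big)}_{\text{excess negative log-likelihood}}.\tag{1.1}$$

This inequality is deterministic. It holds in every dimension and for every data set, whether or not the data come from the model.

It is the first of a sequence of inequalities. Transporting each observation to a batch of $n$ generated samples gives bounds $\mathcal B_1\le\mathcal B_2\le\cdots$ with

$$\mathcal B_n(G)\le\mathcal L(G)\le\mathcal B_n(G)+\frac{L^2}{\lambda}\,\mathbb E\log\Big(1+\frac{f^*(Y)/f_G(Y)-1}{n}\Big).\tag{1.2}$$

Our **contributions** are the following.

- We prove (1.1) and (1.2), with explicit constants for all smooth losses (Theorem 1).
- We extend (1.1) to non-smooth losses and to bounded discontinuous generators, including finite mixtures (Theorem 2).
- We deduce guarantees for the trained generator and for the likelihoods of individual samples (Corollaries 1 and 2).
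- We show that the constant in (1.1), the restriction $p\le2$ and the rate $1/n$ are sharp. For every generator, we also determine the best constant in (1.1) asymptotically as $\lambda\to0$ (Section 4).

### 1.1 Related Work

The closest result is that of Rigollet and Weed (2018). They show that the entropic and maximum-likelihood estimators coincide when the class of generated laws is *closed under domination*, meaning that it contains every law absolutely continuous with respect to one of its members. They also show by example that the estimators can otherwise differ. Classes of non-constant Lipschitz generators lack this property, since their laws have connected supports. Our results bound the loss of likelihood for such classes.

Mena et al. (2020) and Mena (2026) prove the one-sided inequality for mixture models. In a well-specified population model, they also obtain equality and a comparison of Hessians at the true parameter. Reshetova et al. (2023) prove that the entropic GAN recovers the true law when the model is well specified. We bound the gap globally, for misspecified models and finite samples.

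For population data and $n=1$, our quadratic bound is an entropic Talagrand inequality. Conforti (2019) and Conforti and Ripani (2020) prove such inequalities for stationary Langevin kernels, which after rescaling cover isotropic linear generators. Theorem 1.1 of Chiarini et al. (2024) bounds the gap by a Wasserstein distance under a semiconcavity assumption. For the quadratic loss, that assumption asks for $\operatorname{Cov}(G(X)\mid Y=y)$ to be bounded uniformly in $y$, which fails even for $G(x)=(x,|x|)$. Klartag and Ordentlich (2024) give related bounds on contraction coefficients of the Gaussian channel.

Our proofs borrow several ideas:

- the splitting of a variational bound into a mutual information and a marginal divergence (Hoffman and Johnson, 2016; Rigollet and Weed, 2018);
- the correction of a marginal by gluing on an optimal transport plan (Eckstein and Nutz, 2022), or by the coupling of Marton (1996);
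- the optimality condition for mixture likelihoods (Lindsay, 1983);
- the averaging of several likelihood terms (Burda et al., 2016), together with a Jensen step familiar from soft covering (Hayashi, 2006).

## 2. A Two-Sided Variational Bound for GANs

Let $P$ be the law of the data $Y\in\mathbb R^d$. It may be an empirical distribution. Let $X\sim\mathcal N(0,I_r)$, let $G:\mathbb R^r\to\mathbb R^d$ be measurable, and let $\mu$ be the law of $G(X)$. We assume that $P$ and $\mu$ have finite second moments. All norms are Euclidean.

Call a function **$(M,\beta)$-regular** if it is the sum of an $M$-Lipschitz function and a function with $\beta$-Lipschitz gradient. We take $\ell(y,z)=h(y-z)$, where $h\ge0$ is $(M,\beta)$-regular and $C^{-1}:=\int e^{-h/\lambda}<\infty$.

The quadratic loss $\|u\|^2/2$ is $(0,1)$-regular, and the Wasserstein GAN loss $\|u\|$ is $(1,0)$-regular. For $1\le p\le2$, the loss $\|u\|^p$ is $(2,2)$-regular. Indeed, $(1+\|u\|^2)^{p/2}$ has Hessian between $0$ and $2I$, and the difference has radial derivative $pt^{p-1}[1-(t^2/(1+t^2))^{1-p/2}]\in[0,2]$.

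Put $k=Ce^{-h/\lambda}$ and

$$f_G=k*\mu,\qquad \mathcal L(G)=\mathbb E_P\log f_G,\qquad \mathcal L^*=\max_\eta\,\mathbb E_P\log(k*\eta),$$

where $\eta$ ranges over all probability measures. By Lemma 2 in Appendix A, the maximum is attained at some $f^*=k*\eta^*$.

For a batch $\mathbf z=(z_1,\dots,z_n)$, define

$$\ell_n(y,\mathbf z)=-\lambda\log\Big(\frac1n\sum_{j=1}^ne^{-\ell(y,z_j)/\lambda}\Big),$$

$$\mathcal B_n(G)=\log C-\frac1\lambda\min_{\pi\in\Pi(P,\mu^{\otimes n})}\Big\{\mathbb E_\pi\,\ell_n(Y,\mathbf Z)+\lambda I_\pi(Y;\mathbf Z)\Big\}.\tag{2.1}$$

Here $\Pi$ denotes the set of couplings and $I_\pi$ the mutual information. We write $\Delta_n=\mathcal L(G)-\mathcal B_n(G)$ for the gap.

For $n=1$, the minimum in (2.1) is the entropic GAN objective in the form whose dual Balaji et al. optimize. For discrete marginals, $I_\pi$ differs from their negative joint entropy by the two marginal entropies. The form (2.1) remains meaningful for continuous marginals, and their theorem reads $\mathcal B_1\le\mathcal L$.

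The generator enters our bound through its **Talagrand constant** $A(G)$. This is the least $A\in[0,\infty]$ such that

$$W_2^2(\eta,\mu)\le2A\,\mathrm{KL}(\eta\|\mu)\quad\text{for all probability measures }\eta,\tag{2.2}$$

where $W_2$ is the second-order Wasserstein distance. The standard Gaussian satisfies (2.2) with $A=1$, and (2.2) passes from $\mu$ to $\mu^{\otimes n}$ with the same constant (Talagrand, 1996; Gozlan and Léonard, 2010). Applying the Gaussian inequality to the density $(d\eta/d\mu)\circ G$ shows that

$$A(G)\le L^2\quad\text{if $G$ is $L$-Lipschitz.}$$

Finally, call a function $b$, positive $P$-almost surely, a **reference** if $\log b\in L^1(P)$ and

$$\mathbb E_P\big[k(Y-z)/b(Y)\big]\le1\quad\text{for all }z\in\mathbb R^d.\tag{2.3}$$

Write $D=\mathbb E_P\log(b/f_G)$. There are two main choices.

- The function $b=f^*$ is always a reference, by Lemma 2. Then $D=\mathcal L^*-\mathcal L(G)$.
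- If $\mathrm{KL}(P\|f_G)<\infty$, the density of $P$ is a reference. Then $D=\mathrm{KL}(P\|f_G)$.

**Theorem 1.** *For every generator and every $n\ge1$, we have $\mathcal B_n(G)\le\mathcal B_{n+1}(G)\le\mathcal L(G)$. Suppose that $A(G)<\infty$, and set*

$$\kappa=A(G)\Big(\frac\beta\lambda+\frac{2M^2}{\lambda^2}\Big),\qquad\delta=\begin{cases}0&\text{if }M=0,\\1&\text{if }M>0.\end{cases}$$

*Then every reference $b$ satisfies*

$$\mathcal L(G)\le\mathcal B_n(G)+\kappa\,\mathbb E_P\log\Big(1+\frac{e^\delta b(Y)/f_G(Y)-1}{n}\Big).\tag{2.4}$$

*In particular, $\Delta_1\le\kappa D$ when $M=0$.*

The proof is in Appendix A. The last term of (2.4) tends to zero by dominated convergence, so $\mathcal B_n(G)\to\mathcal L(G)$. For empirical data, that term is $O(1/n)$.

For a non-smooth loss, (2.4) gives $\Delta_1\le\kappa(D+1)$, which does not vanish as the fit becomes perfect. The next theorem removes the additive term. It also treats generators for which $A(G)$ may be infinite.

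**Theorem 2.** *Let $b$ be a reference.*

*(a) There is an absolute constant $K$ such that, if $A(G)<\infty$,*

$$\Delta_1\le K\max\{\sqrt\kappa,\kappa\}\,D.$$

*(b) If the range of $G$ has diameter at most $R$, then*

$$\Delta_1\le\exp\big(4+3(2MR+\beta R^2)/\lambda\big)\,D.$$

The proof is in Appendix B. Part (b) covers finite mixtures with fixed weights, and its constant depends neither on the weights nor on the number of components.

These results give a guarantee for training.

**Corollary 1.** *Let $M=0$, and let $\hat G$ maximize $\mathcal B_n$ over an arbitrary class $\mathcal G$. For every $L$-Lipschitz $G\in\mathcal G$,*

$$\mathcal L^*-\mathcal L(\hat G)\le\Big(1+\frac{\beta L^2}\lambda\Big)\big(\mathcal L^*-\mathcal L(G)\big).\tag{2.5}$$

*If $\mathrm{KL}(P\|f_G)<\infty$, then also*

$$\mathrm{KL}(P\|f_{\hat G})\le\mathrm{KL}(P\|f_G)+\frac{\beta L^2}\lambda\min\Big\{\mathrm{KL}(P\|f_G),\ \log\Big(1+\frac{\chi^2(P\|f_G)}n\Big)\Big\}.$$

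*Proof.* We have $\mathcal L(\hat G)\ge\mathcal B_n(\hat G)\ge\mathcal B_n(G)=\mathcal L(G)-\Delta_n$. Use $\Delta_n\le\Delta_1\le\kappa D$ with the two references above. The $\chi^2$ bound follows from (2.4) and Jensen's inequality. ∎

Only the competitor $G$ has to be Lipschitz. The same argument gives the corresponding versions of (2.5) with the constants of Theorem 2.

## 3. Likelihoods of Individual Samples

The minimum in (2.1) is an ordinary entropic transport problem with cost $\ell_n$. Let $\pi_y$ be the conditional law of $\mathbf Z$ given $Y=y$ under its optimal coupling. Define the surrogate log-likelihood

$$s_n(y)=\log C-\frac1\lambda\mathbb E_{\pi_y}\ell_n(y,\mathbf Z)-\mathrm{KL}(\pi_y\|\mu^{\otimes n}).$$

For $n=1$, this is the surrogate of Balaji et al., written in terms of generated samples and with its constant included.

**Corollary 2.** *We have $s_n\le\log f_G$ $P$-almost surely, and $\mathbb E_P|\log f_G-s_n|=\Delta_n$. In particular, for the quadratic loss, an $L$-Lipschitz generator and any $t>0$,*

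$$P\big(\log f_G(Y)-s_n(Y)\ge t\big)\le\frac{L^2D}{\lambda t}.$$

*Proof.* The difference $\log f_G(y)-s_n(y)$ is the KL divergence of $\pi_y$ from the conditional law, given $Y=y$, of the measure $\Gamma_n$ in (A.2). Its mean is $\Delta_n$ by (A.3). Now apply Theorem 1 and Markov's inequality. ∎

When $P$ is empirical, this concerns the training samples. When the coupling is computed for the population law, it concerns a fresh test sample.

## 4. Sharpness of the Bounds

Fix $G$, $h$ and $\lambda$. Let $\kappa^*\in[0,\infty]$ be the least constant such that $\Delta_1\le\kappa^*(\mathcal L^*-\mathcal L(G))$ for all $P$. The two propositions below are proved in Appendix C.

### 4.1 Linear Generators

**Proposition 1.** *Let $d=r=1$ and $G(x)=Lx$ with $L>0$.*

*(a) For $h(u)=u^2/2$, we have $\kappa^*=L^2/\lambda$. The factor in (2.5) cannot be lowered for $n=1$.*

*(b) For $h(u)=|u|$ and $s=L/\lambda$, the ratio $\kappa^*/(s+s^2)$ lies between two positive absolute constants.*

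*(c) For $h(u)=|u|^p$ with $p>2$, no finite constant works, even for data sets of one point.*

### 4.2 Non-linear Generators

**Proposition 2.**

*(a) For the quadratic loss and every generator, $\lim_{\lambda\to0}\lambda\kappa^*=A(G)$, whether $A(G)$ is finite or not.*

*(b) For the quadratic loss and $G(x)=(R/2)\operatorname{sign}(x)$ on $\mathbb R$,*

$$1+\kappa^*\ge\frac{(1-2q)^2}{4q},\qquad q=\Pr\big(\mathcal N(0,\lambda)>R/2\big)\le e^{-R^2/(8\lambda)}.$$

*(c) Suppose that $A(G)<\infty$, $\Delta_1>0$ and $\mathbb E_P[b/f_G]<\infty$ for some reference $b$. Then*

$$0<\liminf_{n\to\infty}n\Delta_n\le\limsup_{n\to\infty}n\Delta_n<\infty.$$

By (a), the quadratic bound of Theorem 1 for all $\lambda$ is equivalent to Talagrand's inequality for the generated law. By (b), the exponential dependence in Theorem 2(b) is necessary. The moment condition in (c) holds for every empirical distribution.

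## 5. Conclusion

For Lipschitz generators and the standard GAN losses, the variational gap of the entropic GAN is at most a dimension-free multiple of the model's excess negative log-likelihood. For the quadratic loss, the best multiple is $L^2/\lambda$. Coupling each observation with a batch of generated samples closes the gap at rate $1/n$.

Our results concern exact optimal values, and we have not studied the cost of training with batches. The constant in (2.4) for $n\ge2$ and the numerical constants in Theorem 2 have not been optimized.

# Appendix

## A. Proof of Theorem 1

In Appendices A and B we replace $h$ by $h/\lambda$, and so assume that $\lambda=1$. Write

$$f=f_G,\qquad\varrho=b/f,\qquad A=A(G),\qquad\sigma^2=\beta+2M^2,$$

so that $\kappa=\sigma^2A$. Since $h$ is nonnegative and grows at most quadratically, Jensen's inequality gives $\log f\in L^1(P)$. We will use the Donsker–Varadhan inequality

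$$\mathbb E_Qg\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^g.\tag{DV}$$

**Lemma 1.** *If $F\ge0$ is $(M,\beta)$-regular, then for all $z,a\in\mathbb R^d$,*

$$F(z+a)-F(z)\le\sigma\|a\|\sqrt{2(F(z)+\delta)}+\frac\beta2\|a\|^2.\tag{A.1}$$

*Proof.* Let $g$ be the gradient at $z$ of the smooth part of $F$. Moving a distance $t\ge0$ in the direction $-g$ gives

$$0\le F(z)+t(M-\|g\|)+\beta t^2/2.$$

As $t$ is arbitrary, $\|g\|\le M+\sqrt{2\beta F(z)}$. Hence

$$F(z+a)-F(z)\le\big(2M+\sqrt{2\beta F(z)}\big)\|a\|+\beta\|a\|^2/2.$$

By Cauchy–Schwarz, the coefficient of $\|a\|$ is at most $\sqrt{4M^2+2\beta}\,\sqrt{\delta+F(z)}$. ∎

The next lemma is classical (Lindsay, 1983). We include a proof for general $P$.

**Lemma 2.** *The maximum defining $\mathcal L^*$ is attained, and $f^*$ is a reference.*

*Proof.* By Lemma 1, a bound on $h(u)$ gives a bound on $h$ over the unit ball around $u$. Since $e^{-h}$ is integrable, $k$ must therefore vanish at infinity.

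Thus $\eta\mapsto(k*\eta)(y)$ is continuous and at most $C$ on the vaguely compact set of sub-probability measures. By Fatou's lemma, $\mathbb E_P\log(k*\eta)$ is upper semicontinuous there, so it has a maximizer. The maximum is finite, hence $\log f^*\in L^1(P)$. The maximizer has mass one, since otherwise rescaling would increase the objective.

For $0<t\le1/2$ and any $z$, optimality gives

$$\mathbb E_P\Big[\frac1t\log\Big(1-t+t\,\frac{k(Y-z)}{f^*(Y)}\Big)\Big]\le0.$$

The integrand is at least $-2$. Letting $t\to0$ and applying Fatou's lemma proves (2.3). ∎

**Step 1: the lower bounds.** Put $k_n(y,\mathbf z)=\frac1n\sum_jk(y-z_j)$, and define the probability measure

$$\Gamma_n(dy,d\mathbf z)=\frac{k_n(y,\mathbf z)}{f(y)}\,P(dy)\,\mu^{\otimes n}(d\mathbf z).\tag{A.2}$$

Its first marginal is $P$. For $\pi\in\Pi(P,\mu^{\otimes n})$, we have $\mathrm{KL}(\pi\|\Gamma_n)=I_\pi-\mathbb E_\pi\log k_n+\mathcal L(G)$. Therefore

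$$\Delta_n=\min_{\pi\in\Pi(P,\mu^{\otimes n})}\mathrm{KL}(\pi\|\Gamma_n)\ge0.\tag{A.3}$$

The minimum is attained by weak compactness and lower semicontinuity.

Insert an independent sample from $\mu$ at a uniformly random position of $\mathbf z$. This operation maps $\Gamma_n$ to $\Gamma_{n+1}$, and it maps $\Pi(P,\mu^{\otimes n})$ into $\Pi(P,\mu^{\otimes(n+1)})$. Data processing gives $\Delta_{n+1}\le\Delta_n$.

**Step 2: a family of nonnegative regular functions.** Define

$$w(z)=\mathbb E_P\frac{k(Y-z)}{f(Y)},\qquad Q_z(dy)=\frac{k(y-z)}{f(y)w(z)}P(dy),\qquad\nu_z(dy)=\frac{k(y-z)}{b(y)}P(dy).$$

Then $w>0$, $\int w\,d\mu=1$ and $\int Q_z\,w(z)\mu(dz)=P$. Consequently, for $\mu$-almost every $z'$, the law $Q_{z'}$ is well defined, has a finite second moment and integrates $\log\varrho$.

By (2.3), for *every* $z$ the mass of $\nu_z$ is $e^{-V(z)}$ with $0\le V(z)<\infty$. Let $\hat\nu_z=e^{V(z)}\nu_z$. We extend the notation $\mathrm{KL}(Q\|\nu)=\mathbb E_Q\log(dQ/d\nu)$ to sub-probability measures $\nu$, and set

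$$F_{z'}(z)=\mathrm{KL}(Q_{z'}\|\nu_z)=V(z)+\mathrm{KL}(Q_{z'}\|\hat\nu_z)\ge V(z)\ge0.\tag{A.4}$$

Substituting the densities gives

$$F_{z'}(z)=\varepsilon(z')+\mathbb E_{Q_{z'}}\big[h(Y-z)-h(Y-z')\big],\qquad\varepsilon(z'):=\mathbb E_{Q_{z'}}\log\frac{\varrho(Y)}{w(z')}.\tag{A.5}$$

So $F_{z'}$ is nonnegative and $(M,\beta)$-regular, and $F_{z'}(z')=\varepsilon(z')$.

**Step 3: turning $\Gamma_n$ into a coupling.** If $A=0$, then $\mu$ is a point mass and $\Delta_n=0$. Assume that $0<A<\infty$.

Let $(J,Y,\mathbf Z')$ have the law

$$\frac1n\,\frac{k(y-z_j)}{f(y)}\,P(dy)\,\mu^{\otimes n}(d\mathbf z),\qquad j\in\{1,\dots,n\}.$$

Write $\bar w=\frac1n\sum_jw(Z_j')$ and $q_j=w(Z_j')/(n\bar w)$. This law has the following properties.

1. The pair $(Y,\mathbf Z')$ has law $\Gamma_n$, and $\mathbf Z'$ has density $\bar w$ with respect to $\mu^{\otimes n}$.
2. Given $\mathbf Z'$, the index $J$ equals $j$ with probability $q_j$. Given $(J,\mathbf Z')$, we have $Y\sim Q_{Z'_J}$.
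3. Given $(Y,\mathbf Z')$, the index $J$ equals $j$ with probability $\omega_j=k(Y-Z_j')/\sum_ik(Y-Z_i')$.
4. Given $(J,Y)$, the variables $Z'_j$ with $j\ne J$ have law $\mu$.

Let $H_n=\mathbb E\log\bar w$, the divergence of the law of $\mathbf Z'$ from $\mu^{\otimes n}$. The chain rule gives

$$I(Y;\mathbf Z')+H_n=\mathrm{KL}(\Gamma_n\|P\otimes\mu^{\otimes n})=\mathbb E\log k_n(Y,\mathbf Z')-\mathcal L(G)<\infty.\tag{A.6}$$

By the tensorized form of (2.2), we can draw $\mathbf Z\sim\mu^{\otimes n}$, conditionally independent of $(J,Y)$ given $\mathbf Z'$, such that

$$\mathbb E\sum_j\|Z_j-Z_j'\|^2\le2AH_n.\tag{A.7}$$

In particular, $\mathbf Z'$ has a finite second moment. The law of $(Y,\mathbf Z)$ is feasible in (2.1), and $I(Y;\mathbf Z)\le I(Y;\mathbf Z')$. With (A.6), this gives

$$\Delta_n\le\mathbb E\log\frac{k_n(Y,\mathbf Z')}{k_n(Y,\mathbf Z)}-H_n.$$

By Jensen's inequality,

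$$\log\frac{k_n(Y,\mathbf Z')}{k_n(Y,\mathbf Z)}=-\log\sum_j\omega_j\frac{k(Y-Z_j)}{k(Y-Z'_j)}\le\sum_j\omega_j\big[h(Y-Z_j)-h(Y-Z'_j)\big].$$

By property 3 and conditional independence, the right side has mean $\mathbb E[h(Y-Z_J)-h(Y-Z_J')]$. Property 2 and (A.5) now yield

$$\Delta_n\le\mathbb E\sum_jq_j\big[F_{Z_j'}(Z_j)-\varepsilon(Z_j')\big]-H_n.\tag{A.8}$$

**Step 4: the cost of the correction.** Apply Lemma 1 to $F_{Z'_j}$ at $Z_j'$. Using $xy\le Ax^2/2+y^2/(2A)$, $q_j\le1$ and $\beta\le\kappa/A$, we get

$$q_j\big[F_{Z_j'}(Z_j)-\varepsilon(Z_j')\big]\le\kappa q_j^2\big(\varepsilon(Z_j')+\delta\big)+\frac{1+\kappa}{2A}\|Z_j-Z_j'\|^2.$$

Insert this in (A.8), and use (A.7), property 2 and (A.5):

$$\Delta_n\le\kappa\Big(H_n+\mathbb E\big[q_J(\varepsilon(Z_J')+\delta)\big]\Big)=\kappa\,\mathbb E\Big[\log\bar w+q_J\log\frac{e^\delta\varrho(Y)}{w(Z_J')}\Big].$$

For $q\in[0,1]$ and $x>0$, concavity gives $q\log x\le\log(1-q+qx)$. The last bracket is therefore at most

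$$\log\frac{e^\delta\varrho(Y)+\sum_{j\ne J}w(Z_j')}{n}.$$

By property 4, the sum has conditional mean $n-1$ given $(J,Y)$. Jensen's inequality gives

$$\Delta_n\le\kappa\,\mathbb E_P\log\frac{e^\delta\varrho+n-1}{n},$$

which is (2.4). ∎

## B. Proof of Theorem 2

We keep the notation of Appendix A with $n=1$. Put $H=\int w\log w\,d\mu$, which is finite by (A.6), and $\mathcal E=\int\varepsilon w\,d\mu$. Both are nonnegative, and (A.5) gives

$$D=H+\mathcal E.\tag{B.1}$$

### B.1 Non-smooth Losses

Here $\lesssim$ hides absolute constants, and $K_1,K_2$ are absolute constants. We may assume that $A>0$. For two points $z,z'$, set

$$\tau=\sigma\|z-z'\|,\qquad U(y)=h(y-z)-h(y-z'),\qquad u=\mathbb E_{Q_{z'}}U=F_{z'}(z)-\varepsilon(z').$$

We abbreviate $\varepsilon=\varepsilon(z')$. At the random pair $(Z,Z')$ of Step 3, inequalities (A.7) and (A.8) read

$$\mathbb E\tau^2\le2\kappa H,\qquad\Delta_1\le\mathbb Eu-H.\tag{B.2}$$

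Lemma 1 gives

$$u\le\tau\sqrt{2(1+\varepsilon)}+\tau^2/2.\tag{B.3}$$

The difficulty is the part of (B.3) that remains linear in $\tau$ when $\varepsilon$ is small. We will replace it by the increment of a single function, whose mean depends only on the marginals of $(Z,Z')$.

**A local estimate.** Suppose that $0<\tau\le1$ and $V(z')\le4$, and put $a=z-z'$. For fixed $y$, let $c=h(y-\cdot)$, and let $g$ be the gradient of its smooth part at $z'$. For real $\theta$, regularity gives

$$|U(y)-\langle g,a\rangle|\le M\|a\|+\beta\|a\|^2/2,$$

$$c(z'-\theta a)-c(z')\le-\theta\langle g,a\rangle+M|\theta|\|a\|+\beta\theta^2\|a\|^2/2.$$

Since $2M\|a\|+\beta\|a\|^2/2\le2\tau$, it follows that

$$\theta U(y)-c(z')\le-c(z'-\theta a)+2|\theta|\tau+\theta^2\tau^2/2.$$

Exponentiate, integrate against $CP(dy)/b(y)$, and apply (2.3) at $z'-\theta a$:

$$\log\mathbb E_{\hat\nu_{z'}}e^{\theta U}\le4+2|\theta|\tau+\theta^2\tau^2/2\le6+\theta^2\tau^2.$$

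Chernoff's bound gives $\hat\nu_{z'}(|U|>x\tau)\le2e^{6-x^2/4}$ for $x\ge0$. A variable with such a Gaussian tail has a bounded mean and is sub-Gaussian after centering (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). Precisely, with $m=\mathbb E_{\hat\nu_{z'}}U$,

$$|m|\le K_1\tau,\qquad\log\mathbb E_{\hat\nu_{z'}}e^{\theta(U-m)}\le K_1\theta^2\tau^2\quad(\theta\in\mathbb R).$$

Since $V(z)-V(z')=-\log\mathbb E_{\hat\nu_{z'}}e^{-U}$, we obtain

$$m-K_1\tau^2\le V(z)-V(z')\le m\le K_1\tau.\tag{B.4}$$

By (A.4), $\mathrm{KL}(Q_{z'}\|\hat\nu_{z'})\le\varepsilon$. Applying (DV) to $\theta(U-m)$ and optimizing over $\theta>0$ gives $u-m\lesssim\tau\sqrt\varepsilon$. Hence

$$u-\big(V(z)-V(z')\big)\lesssim\tau\sqrt\varepsilon+\tau^2.\tag{B.5}$$

**A global estimate.** Let

$$t=\min\{1,\sqrt\kappa\},\qquad\bar\kappa=\kappa/t=\max\{\sqrt\kappa,\kappa\},\qquad\phi=\min\{V,4t\}.$$

The bound $\phi(z)-\phi(z')\lesssim\tau$ is trivial if $\tau>1$ or $V(z')\ge4t$, and it follows from (B.4) otherwise. By symmetry,

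$$|\phi(z)-\phi(z')|\lesssim\tau\quad\text{for all }z,z'.\tag{B.6}$$

We claim that

$$u-\big(\phi(z)-\phi(z')\big)\lesssim\tau\sqrt{\varepsilon/t}+\tau^2/t.\tag{B.7}$$

If $\varepsilon\ge t$ or $\tau\ge t$, then $\tau$ is at most the right side, and (B.7) follows from (B.3) and (B.6). Otherwise, (A.4) and (B.3) give $V(z')\le\varepsilon<t$ and $V(z)\le\varepsilon+u\le4t$. Then $\phi=V$ at both points, and (B.5) applies.

**Averaging.** Apply (DV) to $-\theta\phi$ and the pair $(w\mu,\mu)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and optimizing over $\theta>0$, we get

$$\mathbb E\big[\phi(Z)-\phi(Z')\big]\le\sqrt{2H\,\mathbb E\phi(Z)^2}.$$

Since $\phi(z')^2\le4t\,\varepsilon(z')$, inequalities (B.6) and (B.2) give

$$\mathbb E\phi(Z)^2\lesssim t\mathcal E+\kappa H\le\bar\kappa D.$$

By Cauchy–Schwarz and (B.2), we also have $\mathbb E[\tau\sqrt{\varepsilon/t}]\le\sqrt{2\bar\kappa HD}$ and $\mathbb E\tau^2/t\le2\bar\kappa D$. Taking expectations in (B.7) now yields

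$$\Delta_1\le K_2\big(\sqrt{\bar\kappa DH}+\bar\kappa D\big)-H\le\big(K_2+K_2^2/4\big)\bar\kappa D.\qquad∎$$

### B.2 Bounded Generators

For $\pi\in\Pi(P,\mu)$, let $\pi^z$ be the conditional law of $Y$ given $Z=z$. The definitions give

$$D+\Delta_1=\min_{\pi\in\Pi(P,\mu)}\int\mathrm{KL}(\pi^z\|\nu_z)\,\mu(dz).\tag{B.8}$$

Put $\Theta=2MR+\beta R^2$. Every $(M,\beta)$-regular $F$ satisfies

$$F(z)+F(2z'-z)\le2F(z')+\Theta\qquad(z,z'\in\operatorname{supp}\mu).$$

Applied to $F_{z'}\ge0$, this gives $F_{z'}(z)\le2\varepsilon(z')+\Theta$. Applied to $h(y-\cdot)$, and combined with (2.3) at $2z'-z$, it gives

$$1\le1+\chi^2(\hat\nu_{z'}\|\hat\nu_z)\le e^{2V(z')-V(z)+\Theta}.$$

Exchanging $z$ and $z'$ shows that $V(z')\le2V(z)+\Theta$. Therefore

$$1+\chi^2(\hat\nu_{z'}\|\hat\nu_z)\le e^{3+3\Theta}\quad\text{whenever }V(z)\le1.\tag{B.9}$$

If $w=1$ almost everywhere, then $\Gamma_1$ is a coupling and $\Delta_1=0$. Otherwise, let $\alpha=(1-w)_+$, and let $\rho$ be the probability measure proportional to $(w-1)_+\mu$. The kernel

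$$T_z=(1-\alpha(z))\delta_z+\alpha(z)\rho$$

maps $\mu$ to $w\mu$. Hence $\pi^z=\int Q_{z'}\,T_z(dz')$ defines a coupling in $\Pi(P,\mu)$.

Set $\bar\varepsilon(z)=\int\varepsilon\,dT_z$. Then $\bar\varepsilon\ge(1-\alpha)V$ and $\int\bar\varepsilon\,d\mu=\mathcal E$. Also $\int\alpha^2d\mu\le2H$, because $w\log w-w+1\ge\alpha^2/2$. We bound the integrand of (B.8) in two cases.

*Case $V(z)>1$.* Here $\alpha\le(1-\alpha)+\alpha^2\le\bar\varepsilon+\alpha^2$. By convexity,

$$\mathrm{KL}(\pi^z\|\nu_z)\le\int F_{z'}(z)\,T_z(dz')\le2\bar\varepsilon+\alpha\Theta\le(2+\Theta)\bar\varepsilon+\Theta\alpha^2.$$

*Case $V(z)\le1$.* Let $\bar\nu=\int\hat\nu_{z'}\,T_z(dz')$. Apply (DV) to $\log(d\bar\nu/d\hat\nu_z)$, and then use convexity and (B.9):

$$\mathrm{KL}(\pi^z\|\hat\nu_z)\le2\,\mathrm{KL}(\pi^z\|\bar\nu)+\log\big(1+\chi^2(\bar\nu\|\hat\nu_z)\big)\le2\bar\varepsilon+\alpha^2\big(e^{3+3\Theta}-1\big).$$

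Moreover, $V=(1-\alpha^2)V+\alpha^2V\le2\bar\varepsilon+\alpha^2$.

In both cases, $\mathrm{KL}(\pi^z\|\nu_z)\le e^{3+3\Theta}(\bar\varepsilon+\alpha^2)$. Integrating and using (B.8) and (B.1) gives

$$D+\Delta_1\le e^{3+3\Theta}(\mathcal E+2H)\le e^{4+3\Theta}D.\qquad∎$$

## C. Proofs of Propositions 1 and 2

We restore $\lambda$ and use two families of data.

**One-point data.** If $P=\delta_y$ and $\min h=0$, then $\mathcal L^*=\log C$ and

$$\mathcal L^*-\mathcal B_1(G)=\frac1\lambda\mathbb E\,h(y-G(X)),\qquad\mathcal L^*-\mathcal L(G)=-\log\mathbb E\,e^{-h(y-G(X))/\lambda}.\tag{C.1}$$

**Mixture data.** If $P$ has density $k*\eta$, then $f^*=k*\eta$. Let $\Lambda(dy,dz)=k(y-z)\,dy\,\mu(dz)$. Data processing and (B.8) give

$$\mathcal L^*-\mathcal L(G)\le\mathrm{KL}(\eta\|\mu),\qquad\mathcal L^*-\mathcal B_1(G)=\min_{\pi\in\Pi(P,\mu)}\mathrm{KL}(\pi\|\Lambda).\tag{C.2}$$

Suppose that, under $\Lambda$, a fixed function $g(y,z)$ has mean zero, variance $v>0$ and a finite moment generating function near zero. If $g$ has mean $m$ under every coupling, then (DV) applied to $mg/v$ gives

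$$\mathcal L^*-\mathcal B_1(G)\ge(1+o(1))\frac{m^2}{2v}\qquad(m\to0).\tag{C.3}$$

### C.1 Proof of Proposition 1

(a) The two quantities in (C.1) equal

$$\frac{y^2+L^2}{2\lambda}\qquad\text{and}\qquad\frac{y^2}{2(\lambda+L^2)}+\frac12\log\Big(1+\frac{L^2}\lambda\Big).$$

Their ratio tends to $1+L^2/\lambda$ as $y\to\infty$. Together with Theorem 1, this proves $\kappa^*=L^2/\lambda$.

Over the class $\{G,0\}$, the entropic GAN selects the constant generator $0$, whose excess negative log-likelihood is $y^2/(2\lambda)$. The same limit shows that (2.5) is sharp.

(b) The upper bound is Theorem 2(a), since $\kappa\le2s^2$.

For $s\le2$, take $P=\delta_0$. Then $\mathcal L^*-\mathcal L(G)\le s$ and $\Delta_1=\log\mathbb E\,e^{-s(|X|-\mathbb E|X|)}$. The ratio $\Delta_1/s^2$ is positive and continuous on $(0,2]$, and it tends to $\operatorname{Var}(|X|)/2$ at zero. Hence $\kappa^*\gtrsim s$.

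For $s\ge2$, take $\eta=\mathcal N(a,L^2)$ and $g=y-z$. Then $m=a$, $v=2\lambda^2$ and $\mathrm{KL}(\eta\|\mu)=a^2/(2L^2)$. Letting $a\to0$ in (C.2) and (C.3) gives $\kappa^*\ge s^2/2-1\ge s^2/4$.

(c) By Jensen's inequality, the first quantity in (C.1) is at least $|y|^p/\lambda$. The second is at most $1/\lambda-\log\Pr(|y-LX|\le1)$, which is $O(y^2)$ as $y\to\infty$. Their ratio is unbounded. ∎

### C.2 Proof of Proposition 2

(a) Theorem 1 gives $\lambda\kappa^*\le A(G)$. Let $A_0=\liminf_{\lambda\to0}\lambda\kappa^*$, which we may assume finite. Fix a compactly supported $\eta$ with $\mathrm{KL}(\eta\|\mu)<\infty$, and let $P=\eta*\mathcal N(0,\lambda I)$. Dropping the mutual information in (2.1) and using (C.2), we get

$$\lambda(\mathcal L^*-\log C)+\tfrac12W_2^2(P,\mu)\le\lambda\big(\mathcal L^*-\mathcal B_1(G)\big)\le\lambda(1+\kappa^*)\,\mathrm{KL}(\eta\|\mu).$$

Here $-\mathcal L^*$ is the differential entropy of $P$. It is bounded above for $\lambda\le1$, since the second moment of $P$ is bounded. Also $\lambda\log C\to0$ and $W_2(P,\mu)\to W_2(\eta,\mu)$. Therefore

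$$W_2^2(\eta,\mu)\le2A_0\,\mathrm{KL}(\eta\|\mu).$$

For a general $\eta$ of finite divergence, condition on growing balls. The divergences converge and $W_2$ is weakly lower semicontinuous, so the inequality persists. Thus $A(G)\le A_0$.

(b) Let $\eta$ give mass $(1\pm a)/2$ to $\pm R/2$, and take $g=\operatorname{sign}(y)-\operatorname{sign}(z)$. Then $m=a(1-2q)$, $v=4q$ and $\mathrm{KL}(\eta\|\mu)=(1+o(1))a^2/2$. Let $a\to0$ in (C.2) and (C.3).

(c) The upper bound follows from (2.4) and $\log(1+x)\le x$.

For the lower bound, use the notation of Appendix A. Since $\varepsilon\ge0$, Jensen's inequality in (A.5) gives $w(z)\le\mathbb E_{Q_z}\varrho$. Hence $\int w^2d\mu\le\mathbb E_P\varrho<\infty$. The variance $v=\operatorname{Var}_\mu(w)$ is positive, since otherwise $\Gamma_1$ would be a coupling and $\Delta_1$ would vanish.

Projecting (A.3) onto $\mathbf z$ gives

$$\Delta_n\ge-\mathbb E_{\mu^{\otimes n}}\log\bar w=\mathbb E_{\mu^{\otimes n}}\big[\bar w-1-\log\bar w\big].$$

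Under $\mu^{\otimes n}$, the variable $\bar w$ is an average of i.i.d. variables with mean one and variance $v$. By the central limit theorem, the nonnegative variables $n(\bar w-1-\log\bar w)$ converge in law to $v\xi^2/2$, where $\xi$ is standard normal. Fatou's lemma gives $\liminf_nn\Delta_n\ge v/2>0$. ∎
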